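\documentclass[a4paper,twoside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbf{R}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title[Near-consensus in mixed Hegselmann-Krause dynamics]{Mixed Hegselmann-Krause Dynamics:\\ near-consensus from single-peaked opinions and widely spread stubbornness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks

\begin{abstract}
In the Hegselmann-Krause (HK) model, an agent replaces its opinion by the average of the opinions within a confidence bound $\epsilon$ of its own. In the mixed model, it moves only part of the way, according to its degree of stubbornness. When $\epsilon$ is small and the agents are alike, simulations show that a large population splits into many clusters. We prove that unequal stubbornness can remove this fragmentation, even though it is assigned independently of the opinions. Let the initial opinions be i.i.d.\ with a bounded, compactly supported density that is log-concave on $\R^d$ or unimodal on $\R$, for example uniform. Let the stubbornness vectors be i.i.d.\ in time. If the mean open-mindedness of the agents grows geometrically with their rank, then for every $\epsilon>0$ the number of agents outside the largest final cluster is bounded in probability, uniformly in the population size. A bound holding with probability $1-\delta$ follows also for a power law whose exponent is large enough in terms of the density, $\epsilon$ and $\delta$. For well-separated nondegenerate peaks on the line and widely spread stubbornness, we find the positions and sizes of the groups that form before the slowest agents move. Finally, we give a density with two peaks for which no assignment independent of the opinions makes consensus likely.
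\end{abstract}

\maketitle

\section{introduction}
In the Hegselmann-Krause (HK) model \cite{hk}, each of $n$ agents holds an opinion and repeatedly replaces it by the average of the opinions within a confidence bound $\epsilon>0$ of its own. The mixed model of Li \cite{mhk,nd}, which has the same update rule as the inertial system of Chazelle and Wang \cite{cw}, lets an agent stop partway. With $[n]=\{1,\ldots,n\}$, it reads
\begin{equation}\label{mHK}
x_i(t+1)=\alpha_i(t)x_i(t)+\frac{1-\alpha_i(t)}{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t),
\end{equation}
where $x_i(t)\in\R^d$ is the opinion of agent $i$, $\alpha_i(t)\in[0,1]$ is its degree of stubbornness, and
$$N_i(t)=\{j\in[n]:\norm{x_i(t)-x_j(t)}\leq\epsilon\}$$
is its set of neighbors for the Euclidean norm. Unless stated otherwise, we make two assumptions.
\begin{itemize}
\item[(A1)] The vectors $\alpha(t)=(\alpha_1(t),\ldots,\alpha_n(t))$, $t\geq0$, are i.i.d.\ and independent of the initial opinions. The \emph{rates} $p_i=E(1-\alpha_i(0))$ satisfy $0<p_1\leq\cdots\leq p_n$.
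\item[(A2)] The initial opinions are i.i.d.\ with a law $\mu$ that has a bounded density $f$ and a compact convex support $K$.
\end{itemize}
The coordinates of $\alpha(t)$ may depend on one another in any way. Thus (A1) covers
\begin{itemize}
\item constant stubbornness $\alpha_i(t)=1-p_i$, which is the synchronous HK model if all $p_i=1$,
\item one update per step, by agent $i$ with probability $p_i$, which is the asynchronous HK model if all $p_i=1/n$, and
\item updates by i.i.d.\ random sets of agents, as introduced in \cite{nd}.
\end{itemize}

\begin{definition}
The \emph{profile} $\mathscr{G}(t)$ is the graph on $[n]$ that joins distinct neighbors at time $t$. A \emph{cluster} is a maximal set of agents whose opinions have the same limit as $t\to\infty$. The number of \emph{dissenters} is
$$D_n=n-\hbox{the size of the largest cluster}.$$
\end{definition}

Earlier work on the mixed model is mostly about whether the opinions settle.

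\begin{theorem}[\cite{nd}]\label{old1}
Let the sets $\{i:\alpha_i(t)<1\}$ be i.i.d.\ with a support containing a partition of $[n]$. If the degrees of stubbornness other than $1$ are bounded away from $1$, then all opinions converge almost surely.
\end{theorem}

See \cite{tl,ber} for related results on asynchronous updating. They do not say how many clusters there are. The consensus criterion of \cite{mhk} needs a complete profile. The lower bound of Lanchier and Li \cite{ll} on the probability of consensus, for a variant on networks, is uniform in $n$ but needs $\epsilon$ to exceed the radius of the opinion space. For smaller $\epsilon$ there is the following computer-assisted result.

\begin{theorem}[\cite{wed}]\label{old2}
In the synchronous HK model with uniform opinions on $[0,1]$, we have $P(D_n=0)\to1$ as $n\to\infty$ if $1/\epsilon\leq5.2$ or if $1/\epsilon$ is close enough to $6$.
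\end{theorem}

As recalled in \cite{wed}, Hegselmann conjectured that sufficiently many equally spaced agents reach a consensus whatever $\epsilon$ is. Simulations suggest the opposite: for small $\epsilon$, clusters form a little more than $2\epsilon$ apart \cite{bht}. Other simulations show that unequal confidence bounds can favor consensus \cite{lor}, and that stubbornness can then lower the number of clusters \cite{han}.

Here all agents have the same confidence bound, and they differ only in how fast they move. We show that this alone can bring all but boundedly many of them to the same opinion, however small $\epsilon$ is.

\section{main results}
Call $\mu$ \emph{single-peaked} if $f$ is log-concave, or if $d=1$ and $f$ is nondecreasing up to some point and nondecreasing nowhere after it except where it is constant, that is, $f$ is unimodal. The uniform law on any convex body is single-peaked.

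\begin{theorem}\label{T1}
Assume that $\mu$ is single-peaked, and let $\epsilon,\delta>0$.
\begin{enumerate}
\item There are $\kappa$ and $L$, depending only on $\mu$, $\epsilon$ and $\delta$, such that for all $n$,
$$P(D_n\leq L)\geq1-\delta\quad\hbox{whenever}\quad p_j/p_i\geq(j/i)^\kappa\ \hbox{ for all }i<j.$$
\item For each $\gamma>1$ there is $L$, depending only on $\mu$, $\epsilon$, $\delta$ and $\gamma$, such that for all $n$,
$$P(D_n\leq L)\geq1-\delta\quad\hbox{whenever}\quad p_{i+1}\geq\gamma p_i\ \hbox{ for all }i<n.$$
\end{enumerate}
\end{theorem}

The number of dissenters does not grow with the population. In (2), one choice of rates works for all dimensions, all single-peaked laws and all confidence bounds. The rates can also be drawn independently from a fixed distribution.

\begin{corollary}\label{C1}
Assume that $\mu$ is single-peaked, and let $\epsilon,\delta>0$. Let $u_1,\ldots,u_n$ be independent and uniform on $[0,1]$, and independent of the opinions. Let either $\alpha_i(t)=1-u_i^\kappa$ for all $t$, or let one agent, chosen with probability proportional to $u_i^\kappa$, move to the average of its neighbors at each step. There are $\kappa_0$ and $L$ such that $P(D_n\leq L)\geq1-\delta$ for all $\kappa\geq\kappa_0$ and all $n$.
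\end{corollary}

Much less is needed if the peak is not flat. Let $B(x)$ be the closed ball of radius $\epsilon$ about $x$, and define the \emph{local mean} of a law $\nu$ by
$$M_\nu(x)=\frac{1}{\nu(B(x))}\int_{B(x)}y\,d\nu(y).$$

\begin{theorem}\label{T2}
Assume that $\mu$ is single-peaked and that $M_\mu$ has only one fixed point in $K$. There is $C=C(\mu,\epsilon)$ such that for all $1\leq m<n$ and $p\in[p_m,p_{m+1}]$,
$$P(D_n\geq80m)\leq\frac{C}{\sqrt m}+\frac Cm\sum_{i=1}^n\Big(\frac{p_i}{p}\wedge\frac{p}{p_i}\Big)^{1/2}.$$
\end{theorem}

If $m=\lceil\theta n\rceil$ and $p_m\leq\omega p_{m+1}$, then the choice $p=\sqrt{p_mp_{m+1}}$ gives the bound $C(m^{-1/2}+\omega^{1/4}/\theta)$. Hence an arbitrarily small random minority unites almost everybody once it is slower than the rest by a large factor, which does not depend on $n$. The theorem applies to a Gaussian law restricted to $K$, and then $C$ is polynomial in $1/\epsilon$.

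With several peaks, the agents gather at the peaks. In the next theorem some rates, but not all, may be zero.

\begin{theorem}\label{T3}
Let $d=1$. Assume that the fixed points of $M_\mu$ in $K$ are $y_1<z_1<y_2<\cdots<z_{k-1}<y_k$, that consecutive ones are more than $\epsilon$ apart, and that
$$\liminf_{x\to z_j}\frac{M_\mu(x)-x}{x-z_j}>0\quad\hbox{for all }j.$$
The points $z_j$ cut $K$ into intervals $K_j\ni y_j$. For each $\delta\in(0,1)$ there is $Q>0$ such that the following hold whenever no interval $[p,2p]$ with $p>0$ contains the rates of more than $Qn$ agents.
\begin{enumerate}
\item With probability at least $1-\delta$, at every time $t\leq1/p_{\lceil\delta n\rceil}$, all but at most $\delta n$ of the agents with $p_it\geq1$ are within $\delta$ of the point $y_j$ of the interval $K_j$ in which they started.
\item If $p_1>0$, then with probability at least $1-\delta$ the cluster sizes $n_1,n_2,\ldots$ satisfy $\sum_l(n_l/n)^2\geq\sum_j\mu(K_j)^2-\delta$.
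\end{enumerate}
\end{theorem}

An example is the density proportional to $2-\cos(2\pi kx)$ on $[0,1]$ with $\epsilon<1/(4k)$. If at least $\delta n$ agents never move, then (1) holds for all time. By (2), the largest cluster holds a fraction at least $1/k-\delta$ of the agents. The last result, for which we drop (A1) and (A2), shows that two peaks can defeat every assignment of stubbornness that ignores the opinions.

\begin{theorem}\label{T4}
Let $d=1$, $\epsilon=1/2$, $0<\gamma<1/4$ and $\delta>0$. There is a bounded density with support $[0,\frac12-\gamma]\cup[\frac12+\gamma,1]$, monotone on each of these intervals, with the following property. For all large $n$, i.i.d.\ initial opinions with this density, and every process $(\alpha(t))_{t\geq0}$ independent of them, with probability at least $1-\delta$ each interval contains at least $n/3$ agents and no agent ever leaves its interval.
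\end{theorem}

The gap is shorter than $\epsilon$, so the initial profile is connected with probability tending to $1$.

\section{the mixed model}
The proof of Theorem \ref{T1} has three parts. While the $m$ slowest agents stand nearly still, the others climb the smoothed empirical density of these $m$ opinions, and they meet if it has a single peak. For a flat $f$ this landscape is only sampling noise, but it has a suitable peak with a probability that stays bounded below as $m$ grows, and different scales $m$ give independent trials. Finally, a monotone energy makes one success permanent, whatever the slow agents do later.

Except in the proof of Theorem \ref{T4}, we rescale so that $\epsilon=1$. All opinions stay in $K$ by convexity. Put $\lambda_i(t)=1-\alpha_i(t)$ and
$$r_i(t)=\frac1{|N_i(t)|}\sum_{j\in N_i(t)}\big(x_j(t)-x_i(t)\big),\qquad Z(t)=\sum_{i,j\in[n]}\norm{x_i(t)-x_j(t)}^2\wedge1.$$
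Agent $i$ moves by $\lambda_i(t)r_i(t)$ at time $t$. Since $\norm{r_i}\leq1$, it travels at most $A_i(t)=\sum_{s<t}\lambda_i(s)$ by time $t$. The first lemma is a form of the energy computation in \cite{cw,mhk}.

\begin{lemma}\label{energy}
$Z$ is nonincreasing. For every clique $G$ of $\mathscr G(t)$,
$$Z(t)-Z(t+1)\geq2|G|\sum_{i\in G}\lambda_i(t)\norm{r_i(t)}^2.$$
\end{lemma}

\begin{proof}
Let $v_i=\lambda_ir_i$. The term of a pair of non-neighbors cannot increase. By the symmetry of the neighbor relation,
\begin{align*}
Z(t)-Z(t+1)&\geq\sum_i\sum_{j\in N_i}\big(-2\langle x_i-x_j,v_i-v_j\rangle-\norm{v_i-v_j}^2\big)\\
&=4\sum_i|N_i|\lambda_i(1-\lambda_i)\norm{r_i}^2+\sum_i\sum_{j\in N_i}\norm{v_i+v_j}^2.
\end{align*}
Keep only the indices in $G$. Then use $|N_i|\geq|G|$, $\sum_{i,j\in G}\norm{v_i+v_j}^2\geq2|G|\sum_{i\in G}\norm{v_i}^2$ and $4\lambda(1-\lambda)+2\lambda^2\geq2\lambda$.
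\end{proof}

Next we check that clusters exist under (A1), following the approach of \cite{nd}.

\begin{lemma}\label{limit}
For any initial opinions, almost surely all opinions converge, and the cluster sizes $n_l$ satisfy
$$nD_n\leq n^2-\sum_ln_l^2\leq Z(t)\quad\hbox{for all }t.$$
\end{lemma}

\begin{proof}
Lemma \ref{energy} with $G=\{i\}$ gives $2p_i\sum_tE\norm{r_i(t)}^2\leq n^2$, so $r_i(t)\to0$ almost surely. For each of the finitely many graphs on $[n]$, the map $x\mapsto r$ is linear and vanishes only when $x$ is constant on components. Hence the diameters of the components of $\mathscr G(t)$ tend to $0$.

From some time on, these diameters and all steps are less than $1/4$. Agents in different components are then more than $1/2$ apart at the next time, so they stay in different components. Agents in one component stay in its convex hull. The components are therefore eventually fixed, and their hulls shrink to points at least $1$ apart. Thus $Z(t)$ decreases to $n^2-\sum_ln_l^2\geq n^2-n\max_ln_l$.
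\end{proof}

A clique that misses only $k$ agents soon brings $Z$ down to order $kn$.

\begin{lemma}\label{tight}
Fix the initial opinions and an integer $k\geq1$. The expected number of times $t$ at which $\mathscr G(t)$ has a clique of at least $n-k$ agents and $Z(t)\geq40kn$ is at most
$$40\sum_{j\geq0,\ 2^jk\leq n}\frac1{p_{2^jk}}.$$
\end{lemma}

\begin{proof}
Let $l=2^jk$, and consider such a time with $40ln\leq Z(t)<80ln$. Then $l\leq n/40$. Removing the agents $1,\ldots,l$ from the clique leaves a clique $G$ with $|G|\geq n-2l\geq n/2$. Let $\bar x$ be its mean opinion. For $i\in G$,
$$|G|(\bar x-x_i)=|N_i|r_i-\sum_{h\in N_i\setminus G}(x_h-x_i),$$
so $\norm{x_i-\bar x}\leq2\norm{r_i}+4l/n$. Consequently
$$Z(t)\leq2|G|\sum_{i\in G}\norm{x_i-\bar x}^2+4ln\leq16n\sum_{i\in G}\norm{r_i}^2+8ln,$$
and $\sum_{i\in G}\norm{r_i}^2\geq2l$. By Lemma \ref{energy}, the expected decrease of $Z$ given the past is at least $2lnp_l$. The decreases at all times with $Z(t)<80ln$ add up to at most $80ln$. Hence the expected number of times under consideration is at most $40/p_l$. Sum over $j$.
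\end{proof}

We now describe the landscapes that gather the fast agents.

\begin{definition}
Let $b,\sigma,c\in(0,1]$. A law $\nu$ on $K$ is \emph{$b$-regular} if it has a density at most $1/b$ and $\nu(B(x))\geq b$ for all $x\in K$. It is a \emph{$(b,\sigma,c)$-funnel} if, in addition, there are a convex function $V:K\to[0,1]$ and a number $\rho\geq c$ such that $\{V\leq\rho\}$ has diameter at most $1$ and
\begin{equation}\label{fun}
V(y)\leq\big(V(x)\vee\rho\big)-c\quad\hbox{for all }x,y\in K\hbox{ with }\norm{y-M_\nu(x)}\leq\sigma.
\end{equation}
\end{definition}

\begin{lemma}\label{funnel}
Let $\mu$ be single-peaked. There is $a\in(0,1]$ such that, for every $s\in(0,1]$, some $(a,as,as^2)$-funnel $\nu_s$ satisfies $|d\nu_s/d\mu-1|\leq s/a$. If $M_\mu$ has only one fixed point in $K$, then $\mu$ itself is an $(a,a,a)$-funnel for some $a>0$.
\end{lemma}

\begin{proof}
We take $d\nu_s/d\mu$ proportional to $e^{-s\norm y^2}$ in the log-concave case, and to $1+se^{-|y|}$ in the unimodal case, where we place a mode at $0$. Since $K$ is the compact support of $\mu$, regularity and the bound on $d\nu_s/d\mu$ hold for small $a$, uniformly in $s$. It remains to find $V$. Write $M=M_{\nu_s}$ and $\phi(u)=(1-\norm u^2)\vee0$.

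\emph{The log-concave case.} Let $\Phi(x)=\int\phi(x-y)\,d\nu_s(y)$. This function is continuously differentiable, with $\nabla\Phi(x)=2\nu_s(B(x))(M(x)-x)$. For some $b>0$ independent of $s$, we have $b\leq\Phi(x)\leq\nu_s(B(x))\leq1$ on $K$. We use the ascent inequality of the mean shift algorithm \cite{cheng}:
\begin{align}
\Phi(y)&\geq\int_{B(x)}(1-\norm{y-u}^2)\,d\nu_s(u)\notag\\
&=\Phi(x)+\nu_s(B(x))\big(\norm{x-M(x)}^2-\norm{y-M(x)}^2\big).\label{ascent}
\end{align}
Up to a constant factor, $e^{s\norm x^2/2}\Phi(x)$ is the integral over $y$ of
$$f(y)\cdot\phi(x-y)e^{\norm{x-y}^2}\cdot\exp\big(-\norm{x-y}^2-s\norm y^2+s\norm x^2/2\big).$$
Each of the three factors is log-concave in $(x,y)$. For the last one, this follows from $\norm x^2\leq2\norm{x-y}^2+2\norm y^2$. Marginals of log-concave functions are log-concave \cite{pre}, so $U=\log\max_K\Phi-\log\Phi$ is $s$-strongly convex on $K$. If $z$ minimizes $U$ on $K$, then for $x\in K$,
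$$U(x)\geq\frac s2\norm{x-z}^2\quad\hbox{and}\quad2sU(x)\leq\norm{\nabla U(x)}^2\leq\frac4{b^2}\norm{M(x)-x}^2.$$
In particular, $\{U\leq s/8\}$ has diameter at most $1$.

Put $\tau=b^3s^2/64$, and let $y\in K$ satisfy $\norm{y-M(x)}^2\leq\tau$. By \eqref{ascent},
$$\Phi(y)-\Phi(x)\geq b^3sU(x)/2-\tau.$$
If $U(x)\geq s/16$, the right side is at least $\tau$, so $U(y)\leq U(x)-\tau$. Otherwise $U(y)\leq U(x)+\tau/b\leq s/8-\tau$. Thus $V=U/R$ and $\rho=s/(8R)$ will do, where $R=1+\log(1/b)$.

\emph{The unimodal case.} Let $f_0=f$, $f_1(y)=e^{-|y|}f(y)$ and $g_i(x)=\int_{-1}^1uf_i(x+u)\,du$. Then $M(x)-x$ equals $(g_0+sg_1)(x)$ divided by a number in $(0,2]$. On $K\cap[1,\infty)$ we have $g_0\leq0$ and $g_1<0$. The opposite signs hold on $K\cap(-\infty,-1]$. If $l_h\leq0\leq l_h'$ are the endpoints of $\{f_i>h\}$, then
$$g_i(x)=\frac12\int_0^{\sup f_i}\big(\phi(x-l_h)-\phi(x-l_h')\big)\,dh.$$
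Since $\log\phi$ is strictly concave on $(-1,1)$, the ratio $\phi(x-l)/\phi(x)$ is nonincreasing there for $l<0$ and nondecreasing for $l>0$, strictly so where it is positive. Hence $G_i=g_i/\phi$ is nonincreasing on $(-1,1)$. Moreover, $f_1$ is strictly monotone on each side of $0$ in $K$, so every subinterval of $K$ contains a nonzero endpoint for a set of levels $h$ of positive measure. Thus $G_1$ is strictly decreasing on $K\cap(-1,1)$.

The function $M(x)-x$ is positive at the left end of $K$ and negative at the right end. It therefore has a unique zero $z\in K$, and $|z|<1$. For $x\in K$ with $z+1/4\leq x<1$,
$$(G_0+sG_1)(x)\leq s\big(G_1(x)-G_1(z)\big)\leq s\big(G_1(x)-G_1(x-\tfrac18)\big).$$
Define $\psi(x)=g_1(x)-\phi(x)G_1(x-\frac18)$ for $x<1$ and $\psi(x)=g_1(x)$ for $x\geq1$. Then $g_0+sg_1\leq s\psi$ on $K\cap[z+\frac14,\infty)$. The function $\psi$ does not depend on $s$, and it is continuous and negative on the compact set $\{x\geq-\frac34:x,\,x-\frac18\in K\}$. The left side is symmetric. So $|M(x)-x|\geq bs$ whenever $|x-z|\geq1/4$, for some $b\in(0,1/4]$ independent of $s$.

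Finally, $M$ is nondecreasing, because sliding the window to the right removes mass on the left and adds mass on the right. Thus $M(x)$ lies between $z$ and $x$, and $U(x)=|x-z|$ satisfies $U(M(x))\leq(U(x)\vee\frac12)-bs$. As $U$ is $1$-Lipschitz, $V=U/R$ and $\rho=1/(2R)$ will do, where $R$ is $1$ plus the length of $K$.

\emph{A unique fixed point.} Let $z$ be this point, and define $U$ as above with $\mu$ in place of $\nu_s$. By \eqref{ascent}, or by the monotonicity of $M_\mu$, we have $U(M_\mu(x))<U(x)$ for $x\neq z$. So $z$ is the only zero of $U$, and $\{U\leq\rho\}$ has diameter at most $1$ for some $\rho>0$. Now $U(M_\mu(x))<U(x)\vee\rho$ on all of $K$. Continuity and compactness give \eqref{fun} for a multiple of $U$.
\end{proof}

\begin{definition}
The \emph{discrepancy} of points $y_1,\ldots,y_m$ from a law $\nu$ is the supremum of $\big|\frac1m|\{i:y_i\in S\}|-\nu(S)\big|$ over all intersections $S$ of a closed ball and a closed half-space.
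\end{definition}

These sets have finite Vapnik-Chervonenkis dimension. By \cite[Theorem 8.3.23]{ver}, there is $C_d$, depending only on $d$, such that $m$ independent samples from any law $\nu$ satisfy
\begin{equation}\label{vc}
E(\hbox{discrepancy from }\nu)\leq C_d/\sqrt m.
\end{equation}

\begin{lemma}\label{mean}
There is $C=C(d)\geq1$ such that the following holds with $c_0=b^2/(4C)$. Let $\nu$ be $b$-regular, $\sigma\in(0,1]$ and $\eta=c_0\sigma$. Start with $m$ points of discrepancy at most $\eta$ from $\nu$. Move each by at most $\eta$, delete at most $\eta m$ of them, and add at most $\eta m$ arbitrary points. Then for every $x\in K$, at least $bm/2$ of the resulting points lie in $B(x)$, and their mean is within $\sigma$ of $M_\nu(x)$.
\end{lemma}

\begin{proof}
Let $w$ be the number of points in $B(x)$ and $g$ the sum of $y-x$ over these points $y$, both divided by $m$. For a unit vector $v$ and $y\in B(x)$,
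$$\langle y-x,v\rangle=\int_0^1\big(\mathbf1\{\langle y-x,v\rangle\geq u\}-\mathbf1\{\langle y-x,v\rangle\leq-u\}\big)\,du.$$
So initially $w$ and $g$ are within $2\eta$ of $\nu(B(x))$ and $\int_{B(x)}(y-x)\,d\nu(y)$. A move can take a point into or out of $B(x)$ only if $1-\eta<\norm{y-x}\leq1+\eta$. The fraction of such points is at most $2\eta$ plus $1/b$ times the volume of this shell. Hence after all changes, both errors are at most $C\eta/b\leq b/4$ for a suitable $C$. It follows that $w\geq b/2$ and $\norm{x+g/w-M_\nu(x)}\leq4C\eta/b^2=\sigma$.
\end{proof}

The next lemma is the main estimate. The pull of $m$ agents on a crowd of $n$ is only of order $m/n$. To avoid losing this factor, we lower a barrier on $V$ at a constant speed, let each agent lag behind it, and weigh the \emph{sum} of the lags against the \emph{total} pull.

\begin{lemma}\label{key}
Let $\nu$ be a $(b,\sigma,c)$-funnel, $\eta=c_0\sigma$ and $m<n$. Fix initial opinions in $K$ such that $x_1(0),\ldots,x_m(0)$ have discrepancy at most $\eta$ from $\nu$. Let $p\in[p_m,p_{m+1}]$ and $q_i=(p_i/p)\wedge(p/p_i)$. Then
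$$P(D_n\geq80m)\leq\frac{41W}{\eta m},\quad\hbox{where}\quad W=\sum_{i=1}^n1\wedge\frac{4\sqrt{q_i}}{\eta\wedge c}.$$
\end{lemma}

\begin{proof}
Let $T=\lceil1/p\rceil$, so that $1\leq Tp\leq2$. For $i>m$, define the lags
$$\ell_i(0)=0,\qquad\ell_i(t+1)=\alpha_i(t)\ell_i(t)+1/T,\qquad L_i=\max_{t\leq2T}\ell_i(t).$$
By (A1) and induction, $E\ell_i(t)\leq1/(Tp_i)$. As $\ell_i$ rises by at most $1/T$ per step, $\ell_i(t+1)^2-\ell_i(t)^2\leq2\ell_i(t+1)/T$. Hence
$$EL_i^2\leq\frac2T\sum_{t=1}^{2T}E\ell_i(t)\leq\frac4{Tp_i}\leq4q_i.$$
For $i\leq m$, we have $EA_i(2T)=2Tp_i\leq4q_i$. Therefore
$$X=\sum_{i\leq m}1\wedge\frac{A_i(2T)}\eta+\sum_{i>m}1\wedge\frac{2L_i}c$$
has mean at most $W$, and $P(X>\eta m)\leq W/(\eta m)$.

We now argue pathwise on $\{X\leq\eta m\}$. Let $G=\{i>m:L_i<c/2\}$. At most $\eta m$ terms of $X$ equal $1$. So $|G|\geq n-2m$, and Lemma \ref{mean} applies at every time $t\leq2T$ to the opinions of the agents outside $G$. Also,
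$$\sum_{i\in G}L_i\leq c\eta m/2\leq cbm/4.$$
Let $\beta(t)=(1-t/T)\vee(\rho-c/2)$.
$$\hbox{Claim:}\quad V(x_i(t))\leq\beta(t)+\ell_i(t)\quad\hbox{for all }i\in G\hbox{ and }t\leq2T.$$
This holds at $t=0$. Assume it at time $t<2T$, and let $i\in G$. Then $V(x_i)\vee\rho\leq\beta(t)+c/2$. By Lemma \ref{mean} and \eqref{fun}, agent $i$ has at least $bm/2$ neighbors outside $G$, and their mean $y$ satisfies $V(y)\leq\beta(t)-c/2$. By convexity,
\begin{align*}
|N_i|\big(V(x_i+r_i)-\beta(t)\big)&\leq|N_i\setminus G|\big(V(y)-\beta(t)\big)+\sum_{j\in N_i\cap G}\big(V(x_j)-\beta(t)\big)\\
&\leq-\frac{cbm}4+\sum_{j\in G}L_j\leq0.
\end{align*}
Using convexity again,
$$V(x_i(t+1))\leq\beta(t)+\alpha_i(t)\ell_i(t)\leq\beta(t+1)+\ell_i(t+1).$$
This proves the claim.

For $T\leq t\leq2T$, the claim places $G$ in $\{V\leq\rho\}$, so $G$ is a clique. If also $D_n\geq80m$, then $Z(t)\geq80mn$ at all these times by Lemma \ref{limit}. Lemma \ref{tight} with $k=2m$ and Markov's inequality give
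$$P(X\leq\eta m,\ D_n\geq80m)\leq40\sum_{j\geq1,\ 2^jm\leq n}q_{2^jm}\leq\frac{40}m\sum_{i>m}q_i\leq\frac{40W}m,$$
because $q_i$ is nonincreasing for $i>m$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
Take $a$ from Lemma \ref{funnel}, and $c_0$ from Lemma \ref{mean} with $b=a$. Let $A=(3C_d+1)/(c_0a)$. For an integer $m_0\geq A\vee2$ to be chosen, put
$$m_j=m_{j-1}^2,\qquad s_j=\frac A{\sqrt{m_j}},\qquad\eta_j=c_0as_j=\frac{3C_d+1}{\sqrt{m_j}}\qquad(j\geq1).$$
Let $\pi_0=\frac14e^{-A^2/a^2}$, and choose $J$ with $(1-\pi_0)^J\leq\delta/2$. We take $L=80m_J$ and may assume that $n>L$.

For $j\leq J$, let $F_j$ be the event that the initial opinions of the agents $m_{j-1}<i\leq m_j$ have discrepancy at most $3C_d/\sqrt{m_j}$ from $\nu_{s_j}$. There are at least $m_j/2$ such agents. If their opinions were drawn from $\nu_{s_j}$, then $F_j$ would have probability at least $1/2$ by \eqref{vc}. They are drawn from $\mu$, and the Cauchy-Schwarz inequality gives
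$$\frac14\leq P(F_j)\Big(\int\Big(\frac{d\nu_{s_j}}{d\mu}\Big)^2d\mu\Big)^{m_j-m_{j-1}}\leq P(F_j)\Big(1+\frac{s_j^2}{a^2}\Big)^{m_j}\leq P(F_j)e^{A^2/a^2}.$$
So $P(F_j)\geq\pi_0$. These events are independent, and thus one of them occurs with probability at least $1-\delta/2$.

Adding the first $m_{j-1}$ agents changes the discrepancy by at most $m_{j-1}/m_j=1/\sqrt{m_j}$. On $F_j$, the first $m_j$ initial opinions therefore have discrepancy at most $\eta_j$. Condition on the initial opinions, and apply Lemma \ref{key} with $m=m_j$, $p=p_m$ and $c=aA^2/m$. We obtain
\begin{equation}\label{master}
P(D_n\geq L)\leq\frac\delta2+41\sum_{j=1}^J\frac{W(m_j)}{\sqrt{m_j}},
\end{equation}
where, for a constant $C_1=C_1(\mu,\epsilon)$,
$$W(m)=\sum_{i=1}^n1\wedge C_1m\Big(\frac{p_i}{p_m}\wedge\frac{p_m}{p_i}\Big)^{1/2}.$$

For (1), note that $\sum_{j\geq1}m_j^{-1/2}\leq2/m_0$, and choose $m_0\geq328/\delta$. For fixed $m$,
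$$W(m)\leq\sum_{i=1}^\infty1\wedge C_1m\Big(\frac im\wedge\frac mi\Big)^{\kappa/2}\longrightarrow1\quad\hbox{as }\kappa\to\infty$$
by dominated convergence. Choose $\kappa$ so that this series is at most $2$ for $m_1,\ldots,m_J$. Then \eqref{master} is at most $\delta$.

For (2), we have $(p_i/p_m)\wedge(p_m/p_i)\leq\gamma^{-|i-m|}$. So $W(m)\leq C_2\log m$ for $m\geq2$, with $C_2=C_2(\mu,\epsilon,\gamma)$. Then \eqref{master} is at most $\delta$ once $m_0$ is large.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{C1}]
Condition on the $u_i$, relabel them in increasing order, and take expectations in \eqref{master} with $m_0\geq328/\delta$. The ordered sample is distributed as $(\Gamma_i/\Gamma_{n+1})_{i\leq n}$, where $\Gamma_1<\Gamma_2<\cdots$ is a Poisson process of unit intensity. Given $\Gamma_m$, the ratios $\Gamma_i/\Gamma_m$ with $i\neq m$ consist of $m-1$ uniform points in $(0,1)$ and a Poisson process of intensity $\Gamma_m$ on $(1,\infty)$. Since $E\Gamma_m=m$,
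$$EW(m)\leq1+m\int_0^\infty1\wedge C_1m\big(v\wedge v^{-1}\big)^{\kappa/2}\,dv.$$
The right side does not depend on $n$ and tends to $1$ as $\kappa\to\infty$. We conclude as in part (1) above.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
By Lemma \ref{funnel}, $\mu$ is an $(a,a,a)$-funnel. Let $\eta=c_0a$. By \eqref{vc}, the discrepancy of the first $m$ initial opinions exceeds $\eta$ with probability at most $C_d/(\eta\sqrt m)$. Otherwise Lemma \ref{key} applies.
\end{proof}

For small $\epsilon$, a rescaled Gaussian law on $K$ has the form $\nu_s$ of the log-concave case of Lemma \ref{funnel}, with $s$ of order $\epsilon^2$ and $b$ of order $\epsilon^d$. The explicit estimates there give the unique fixed point and the polynomial constant mentioned after Theorem \ref{T2}.

\begin{proof}[\bf Proof of Theorem \ref{T3}]
Fix $b$ such that $\mu$ is $b$-regular. Choose $\rho>0$, smaller than the distance required in (1), so that every interval $I_j=[y_j-\rho,y_j+\rho]$ is more than $1$ away from all the $z_l$. Let $h(x)=1\wedge\min_l|x-z_l|$. The map $M_\mu$ is continuous and nondecreasing. On $K_j$ it moves points toward $y_j$, strictly so except at the fixed points. By compactness and the assumption at the $z_l$, there is $a\in(0,1]$ such that
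\begin{equation}\label{drift}
\big(x\wedge(y_j-\rho)\big)+2ah(x)\leq M_\mu(x)\leq\big(x\vee(y_j+\rho)\big)-2ah(x)\quad\hbox{for }x\in K_j.
\end{equation}
We will take an integer $J$ large and then $Q$ small. Note that $n\geq1/Q$.

Let $m$ be the larger of $\lceil\delta n\rceil$ and the number of zero rates. Then $m<n$ and $p_m=p_{\lceil\delta n\rceil}$. Choose integers $n=m_0\geq\cdots\geq m_{J-1}>m_J=m$ with gaps at most $2n/J$. \emph{Block} $l$ consists of the agents $m_l<i\leq m_{l-1}$. Put $T_0=0$ and $T_l=\lceil1/p_{m_l}\rceil$ for $l\geq1$, where $T_J$ may be infinite. Call an agent of block $l$ \emph{punctual} if $A_i(T_{l-1})\leq1/J$ and $A_i(T_l)\geq J^2$. Call an agent $i\leq m$ punctual if $A_i(T_J)\leq1/J$.

When $l\geq1$ and $p_{m_l}>0$, Markov's inequality and $Ee^{-\lambda_i(0)}\leq1-p_i/2$ give
$$P\big(A_i(T_l)>1/J\big)\leq\frac{2Jp_i}{p_{m_l}},\qquad P\big(A_i(T_l)<J^2\big)\leq\frac{2e^{J^2}p_{m_l}}{p_i}.$$
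When $p_m=0$, the conditions at $T_J$ hold almost surely. Grouping the rates dyadically shows that $\sum_{i\leq m_l}p_i/p_{m_l}$ and $\sum_{i>m_l}p_{m_l}/p_i$ are at most $2Qn$. Together with \eqref{vc}, this shows that for small $Q$, with probability at least $1-\delta$, at most $n/J$ agents are unpunctual and, for every $l$, the first $m_l$ initial opinions have discrepancy at most $J^{-2}$ from $\mu$. We work on this event.

For $1/J\leq\zeta<1/2$, at most $C_1n\zeta/J$ agents of any one block have $h(x_i(0))\leq2\zeta$, where $C_1$ depends only on $k$ and $b$. Define recursively
$$\zeta_l=\frac1{c_0a\delta J}\Big(3+C_1\sum_{1\leq l'<l}\zeta_{l'}\Big),\quad\hbox{so that}\quad\zeta_l=\zeta_1\Big(1+\frac{C_1}{c_0a\delta J}\Big)^{l-1}.$$
Then $1/J\leq\zeta_l\leq C_2/J$ for $l\leq J$, with $C_2$ independent of $J$. Take $J>2C_2$. Call an agent of block $l$ \emph{good} if it is punctual and $h(x_i(0))>2\zeta_l$.

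We show by induction on time that a good agent of block $l$ that starts in $K_j$ lies in $I_j$ at all times $t$ with $T_l\leq t\leq T_J$. Let $T_{l-1}\leq t<T_l$, and let $O$ consist of all agents except the good ones of the blocks before $l$. The punctual agents $i\leq m_l$ have moved by at most $1/J\leq c_0a\zeta_l$. The number of other agents in $O$ is at most
$$\frac nJ\Big(3+C_1\sum_{1\leq l'<l}\zeta_{l'}\Big)\leq c_0a\zeta_lm_l.$$
By Lemma \ref{mean}, an agent at $x\in K_j$ has at least $b\delta n/2$ neighbors in $O$, and their mean is within $a\zeta_l$ of $M_\mu(x)$. Its other neighbors lie in $I_j$ by induction. If $h(x)\geq\zeta_l$, then by \eqref{drift} the mean of all its neighbors lies in
$$\big[(x\wedge(y_j-\rho))+\theta,\ (x\vee(y_j+\rho))-\theta\big],\quad\hbox{where }\theta=\frac{ab\delta}{2J}.$$
Thus an agent in $I_j$ stays there. An agent in $K_j\setminus I_j$ with $h\geq\zeta_l$ moves toward $I_j$ by at least $\theta\lambda_i(t)$, does not jump over it, and keeps $h\geq\zeta_l$. A good agent of block $l$ is still in its own $K_j$ at time $T_{l-1}$, with $h\geq\zeta_l$. For large $J$, the number $\theta(J^2-1)$ exceeds the length of $K$, so this agent enters $I_j$ by time $T_l$. The induction is complete.

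Now let $T_{l-1}\leq t\leq T_l$. Only $O(n/J)$ of the agents $i>m_l$ are not yet in their interval $I_j$. An agent $i\leq m_l$ with $p_it\geq1$ has a positive rate in $[p_{m_l}/2,p_{m_l}]$, and there are at most $Qn$ such agents. This proves (1).

For (2), apply (1) with a small $\delta'$ at time $t=\lfloor1/p_{\lceil\delta'n\rceil}\rfloor$. All but $(2\delta'+Q)n+1$ agents are then within $\delta'$ of their point $y_j$. For small $\delta'$ and $Q$, the law of large numbers gives $Z(t)/n^2\leq1-\sum_j\mu(K_j)^2+\delta$ with probability at least $1-\delta$. Lemma \ref{limit} finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T4}]
Assign each agent to the left or the right by a fair coin. Let $u_i(t)$ be the distance of its opinion from $0$ or from $1$, respectively. Let $\xi_i$ be independent Bernoulli variables with a small mean $\eta$. Take $u_i(0)$ uniform on $[0,\gamma/4]$ if $\xi_i=0$, and uniform on $[0,\frac12-\gamma]$ if $\xi_i=1$. This defines the density. Each side has at least $n/3$ agents with probability tending to $1$.

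Condition on the process $\alpha$. Let $w_i(t)=\prod_{s<t}\alpha_i(s)$ and $w(t)=\sum_iw_i(t)$. Consider the inequalities
\begin{equation}\label{side}
u_i(t)\leq\gamma/2+w_i(t)\big(u_i(0)-\gamma/2\big)\quad\hbox{for all }i.
\end{equation}
They hold at $t=0$, and they keep every agent in its interval. Assume them at time $t$. A left agent $i$ sees all left agents. It sees a right agent $j$ only if $u_j(t)\geq\gamma$, which forces $\xi_j=1$ and $w_j(t)\geq\gamma$. Hence
$$\sum_{j\in N_i(t)}\big(x_j(t)-\gamma/2\big)\leq\sum_{j=1}^nw_j(t)Y_j,\quad Y_j=\begin{cases}u_j(0)-\gamma/2&\hbox{for left }j,\\ \xi_j/\gamma&\hbox{for right }j.\end{cases}$$
So \eqref{side} holds at time $t+1$ if $\sum_jw_j(t)Y_j$ and its mirror image are nonpositive.

The $Y_j$ are i.i.d., $|Y_j|\leq1/\gamma$, and $2EY_j^+-EY_j^-\leq-\gamma/32$ for small $\eta$. Let $w_j'$ and $w_j''$ be the supremum and the infimum of $w_j(t)$ over the times with $2^l\leq w(t)<2^{l+1}$, if there are any. Each $w_j$ is nonincreasing, so $\sum_jw_j'\leq2^{l+1}$ and $\sum_jw_j''\geq2^l$. At all these times,
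$$\sum_jw_j(t)Y_j\leq\sum_j\big(w_j'Y_j^+-w_j''Y_j^-\big).$$
The right side has mean at most $-2^l\gamma/32$ and variance at most $2^{l+1}/\gamma^2$. By Chebyshev's inequality, it is positive with probability at most $2^{11-l}/\gamma^4$. Hence for some $l_0=l_0(\gamma,\delta)$, with probability at least $1-\delta/3$, \eqref{side} holds up to and including the first time $t_0$ with $w(t_0)<2^{l_0}$, or forever if there is no such time.

If $t_0$ is finite, then $\sum_jw_j(t_0)\xi_j\leq\gamma$ except with probability at most $2^{l_0}\eta/\gamma$, which is at most $\delta/3$ for small $\eta$. In that case \eqref{side} gives $u_i(t_0)\leq\gamma<1/4$ for all $i$. The two sides are then more than $\epsilon$ apart, and each stays in its own convex hull forever.
\end{proof}

\section{conclusion}
In the mixed model, stubbornness affects which clusters form as well as how fast they form. For compactly supported single-peaked opinions, rates that are spread widely enough leave a number of dissenters that is bounded independently of the population size, at any confidence bound and in any dimension. No agent has to know the opinions of the others when choosing its stubbornness. On the other hand, a division already present in the initial opinions can survive every such choice.

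We do not prove that the last dissenters join the majority, nor that equal rates lead to fragmentation. For uniform opinions, the exponent $\kappa$ and the bound $L$ given by the proof grow very fast as $\epsilon\to0$. It remains open how much spread in the rates is really needed.

\end{document}
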